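# Minimax Rates for Large-scale Structured Prediction under Collective Stability

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A collective model labels all $n$ nodes of an image or network jointly, and the number $m$ of training examples is often tiny compared with $n$. London, Huang and Getoor [15] proposed that three conditions explain why such models can be learned: weak dependence in the data, *collective stability* of inference, and small Rademacher complexity. They stated a uniform convergence bound of order $1/\sqrt{mn}$ under these conditions, and the program was continued in [17]. Their complexity measure involves only the predictions made on the observed input, and is essentially the quantity that controls transductive learning [9]. The proposal thus says that, for stable models, learning across examples is no harder than learning within one. Other guarantees leave this question open. Some measure the class across all inputs at once, through a prior [16] or a uniform cover [12]; the latter work also notes that symmetrization breaks down for node-level prediction. Others concern predictors that label each node from its own features [7, 8, 21, 22].

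We determine what the three conditions imply. Our setting is a Markov field on a known graph of maximum degree $\Delta$, with predictions in $[-1,1]$ and the absolute loss. Weak dependence means that, in every node order, the coupling matrix has norm at most a constant $\gamma\ge1+\Delta^2$. The bound of [15] turns out to be false, and no other learning algorithm recovers its rate. For the worst class with stability $\beta$ and Rademacher complexity $\rho$, the optimal excess risk is set by the cost of cutting the graph into small pieces. We characterize it within a factor $\mathrm O(\ln(4/\rho))$ on every bounded-degree graph, and within a constant factor if the graph excludes a fixed minor. For one example, constant $\beta$ and $\rho=n^{-1/2}$, the minimax excess risk is

- $\Omega(n^{-1/3})$ on every connected graph;
- $\Theta(n^{-1/(d+2)})$ on the $d$-dimensional grid;
- $\Theta(1)$ on expanders.

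The upper bounds are attained by splicing the training example into the test input. We also show that if the input distribution is known, the rate $\mathrm O(n^{-1/4})$ is achievable on every graph. With real-valued labels, this is optimal in the worst case over graphs.

## 2 Preliminaries

Let $G\triangleq(V,E)$ be an undirected graph on $V\triangleq[n]$, with degrees at most $\Delta\ge1$. Let $\mathcal X$ be a countably infinite input space, $\mathcal Y\triangleq\mathbb Q\cap[-1,1]$ and $\mathcal Z\triangleq\mathcal X\times\mathcal Y$. A *random field* is a random element $\mathbf Z=(\mathbf X,\mathbf Y)$ of $\mathcal Z^n$, with distribution $\mathbb P$.

**Definition 1.** A field is *Markov* on $G$ if, for every $S\subseteq V$, its restrictions to the components of $G-S$ are conditionally independent given $\mathbf Z_S$.

This holds whenever $\mathbb P$ factorizes over cliques. A *hypothesis* is a map $h:\mathcal X^n\to[-1,1]^n$. A loss function $\ell(y,\hat y)$ takes values in $[0,M]$ and is $\lambda$-Lipschitz in $\hat y$. The empirical loss and the risk are

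$$L(h,\mathbf Z)\triangleq\frac1n\sum_{i=1}^n\ell(Y_i,h(\mathbf X)_i),\qquad \overline L(h)\triangleq\mathbb E[L(h,\mathbf Z)].$$

The risk of a randomized predictor also averages over its randomness. Except in Theorem 4, we use the absolute loss $\ell(y,\hat y)\triangleq|y-\hat y|/2$, for which $M=1$ and $\lambda=1/2$. For $y=\pm1$, this is the expected 0-1 loss of a random sign with mean $\hat y$.

### 2.1 Concentration Inequalities

Fix an order of the nodes. For each node $i$, each assignment to its predecessors, and each two values of $Z_i$ that can follow this assignment, choose a coupling of the two conditional laws of the later nodes. For $j$ after $i$, let $\theta_{i,j}$ be the supremum, over these couplings, of the probability of disagreement at $j$. Setting $\theta_{i,i}\triangleq1$ and all other entries to zero gives the *coupling matrix* $\mathbf\Theta$.

**Definition 2.** A field is *$\gamma$-weakly dependent* if, for every order, the couplings can be chosen so that $\|\mathbf\Theta\|_\infty\triangleq\max_i\sum_j\theta_{i,j}\le\gamma$.

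We say that $f:\mathcal Z^n\to\mathbb R$ *has differences* $c$ if changing one coordinate changes $f$ by at most $c$. Part (b) below is the inequality of [6, 14].

**Lemma 1.** *Let $\mathbf Z$ be $\gamma$-weakly dependent, and let $f$ have differences $c/n$.*

*(a) For every $S\subseteq V$, $\;|\mathbb E[f\mid\mathbf Z_S]-\mathbb Ef|\le c\gamma|S|/n$.*

*(b) For every real $t$, $\;\ln\mathbb E e^{t(f-\mathbb Ef)}\le t^2c^2\gamma^2/(8n)$. Hence $\mathbb P\{f-\mathbb Ef\ge\epsilon\}\le\exp(-2n\epsilon^2/(c\gamma)^2)$ for $\epsilon>0$.*

**Proof** Reveal the nodes in order. By the couplings, each increment of the Doob martingale of $f$ lies, given the past, in an interval of length $c\gamma/n$ that contains zero. For (a), use an order that begins with $S$. For (b), apply Hoeffding's lemma to each increment. ■

We also use two published inequalities for independent uniform signs $\sigma$.

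**Lemma 2** (Maurer [18]). *Let $K\subseteq[-1,1]^n$, and let $C_1,C_2,\ldots$ be disjoint subsets of $[n]$. If each $\psi_j(\mathbf u)$ is an $A$-Lipschitz function of $\mathbf u_{C_j}$ in the Euclidean norm, then*

$$\mathbb E\sup_{\mathbf u\in K}\sum_j\sigma_j\psi_j(\mathbf u)\le\sqrt2A\;\mathbb E\sup_{\mathbf u\in K}\sum_{i\in\bigcup_jC_j}\sigma_iu_i .$$

**Lemma 3** (Talagrand [20, Section 6.4]). *There is a universal constant $C_0$ such that, if $K\subseteq[-1,1]^n$ consists of $N$ points at pairwise Euclidean distance at least $a$, then*

$$\mathbb E\max_{\mathbf u\in K}\sum_i\sigma_iu_i\ge\frac1{C_0}\min\{a\sqrt{\ln N},\,a^2\}.$$

## 3 Generalization

The next two definitions are those of [15].

**Definition 3.** For independent draws $\mathbf X^{(1)},\ldots,\mathbf X^{(m)}$, the *Rademacher complexity* of a class $\mathcal H$ is

$$\overline{\mathfrak R}_m(\mathcal H)\triangleq\mathbb E\sup_{h\in\mathcal H}\Big|\frac1{mn}\sum_{t=1}^m\sum_{i=1}^n\sigma_{t,i}\,h(\mathbf X^{(t)})_i\Big| .$$

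The triangle inequality gives $\overline{\mathfrak R}_m\le\overline{\mathfrak R}_1$. By Jensen's inequality, $m\overline{\mathfrak R}_m$ is nondecreasing in $m$.

**Definition 4.** A class $\mathcal H$ has *uniform collective stability* $\beta$ if $\|h(\mathbf x)-h(\mathbf x')\|_1\le\beta$ for all $h\in\mathcal H$ and all $\mathbf x,\mathbf x'$ that differ at one node.

These properties do not imply uniform convergence, even for independent nodes. Let the $X_i$ be independent fair bits and let $Y_i=1$. For $\mathbf u\in\{0,1\}^n$, let $h_{\mathbf u}(\mathbf x)_i\triangleq|\{j:x_j=u_j\}|/n$ for every $i$. This class has stability $1$ and $\overline{\mathfrak R}_1\le n^{-1/2}$. Every member has risk $1/4$, yet $L(h_{\mathbf X},\mathbf Z)=0$. This contradicts Lemma 4 and Theorem 2 of [15]. We therefore ask what an arbitrary learner can achieve.

**Definition 5.** Fix $\gamma\ge1+\Delta^2$. For $\beta\ge1$ and $\rho\in(0,1]$, the *minimax excess risk* is

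$$\mathcal E_{G,m}(\beta,\rho)\triangleq\sup_{\mathcal H}\;\inf_{\mathcal A}\;\sup_{\mathbb P}\Big\{\mathbb E\,\overline L\big(\mathcal A(\mathbf Z^{(1)},\ldots,\mathbf Z^{(m)})\big)-\inf_{h\in\mathcal H}\overline L(h)\Big\}.$$

Here $\mathcal H$ ranges over classes with uniform collective stability $\beta$. The learner $\mathcal A$ receives $m$ independent examples, may be randomized, and need not output a member of $\mathcal H$. The law $\mathbb P$ ranges over $\gamma$-weakly dependent Markov fields on $G$ for which $\overline{\mathfrak R}_m(\mathcal H)\le\rho$.

**Definition 6.** For an integer $k\ge0$, a *$k$-splitting* of $G$ is a pair $F\subseteq E$, $U\subseteq V$ such that every component of $G-F$ contains at most $k$ nodes of $U$. Define

$$\kappa(k)\triangleq\min_{k\text{-splittings}}\frac{\beta|F|+|V\setminus U|}{n},\qquad\Psi_G(\beta,\rho)\triangleq\min_{k\ge0}\big\{\kappa(k)+\rho\sqrt k\big\}.$$

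Thus cutting an edge costs $\beta$, and abandoning a node costs $1$. The function $\kappa$ is nonincreasing, with $\kappa(0)=1$ and $\kappa(n)=0$. Our main result is that $\Psi_G$ governs the minimax excess risk.

**Theorem 1.** *For every graph $G$ with degrees at most $\Delta$, and all $\gamma\ge1+\Delta^2$, $m\ge1$, $\beta\ge1$ and $\rho\in(0,1]$,*

$$\frac{\Psi_G(\beta,\rho)}{64\Delta\ln(4/\rho)}\;\le\;\mathcal E_{G,m}(\beta,\rho)\;\le\;6\gamma\,\Psi_G(\beta,\rho).$$

*If $G$ has no $K_r$ minor, then $\ln(4/\rho)$ can be replaced by a constant that depends only on $r$. The lower bounds hold with labels in $\{\pm1\}$.*

**Corollary 1.** *The following hold, with constants depending on $\Delta$, $\gamma$ and $d$.*

*(a) On the grid $[N]^d$, where $n=N^d$,*

$$\mathcal E_{G,m}(\beta,\rho)=\Theta\big(\min\{1,\ \rho\sqrt n,\ \beta^{d/(d+2)}\rho^{2/(d+2)}\}\big).$$

*(b) On every connected graph, $\mathcal E_{G,m}(\beta,\rho)=\Omega(\min\{1,\ \rho\sqrt n,\ \beta^{1/3}\rho^{2/3}\})$.*

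*(c) Fix $\beta$ and a family of graphs of bounded degree. Then $\mathcal E_{G,m}(\beta,\rho)=\mathrm O(\rho^c)$ uniformly over the family, for some $c>0$, if and only if the following holds for some $c'>0$: for all $k\ge1$, every member can be cut into components of at most $k$ nodes by deleting $\mathrm O(nk^{-c'})$ edges.*

For constant $\beta$ and $\rho=1/\sqrt{mn}$, the rate on the grid is therefore $\min\{m^{-1/2},(mn)^{-1/(d+2)}\}$.

On expanders we prove a stronger lower bound. A graph has *expansion* $\phi>0$ if at least $\phi|A|$ edges leave every set $A$ containing at most half of its nodes.

**Theorem 2.** *Let $G$ have expansion $\phi$, and let $\beta_0\triangleq2+8\Delta/\phi$. There are a class $\mathcal H$ with uniform collective stability $\beta_0$, and a family of $(1+\Delta^2)$-weakly dependent Markov fields with binary labels, such that:*

*(a) under every field in the family, $\overline{\mathfrak R}_1(\mathcal H)\le n^{-1/2}$ and some $h\in\mathcal H$ has zero risk;*

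*(b) for every $m$ and every learner, the supremum of the expected risk over the family is at least $1/2$.*

*Moreover, $\mathcal E_{G,m}(\beta,\rho)=\Theta(\min\{1,\rho\sqrt n\})$, with constants depending on $\Delta$, $\gamma$ and $\phi$.*

With $\rho=1/\sqrt{mn}$, this rate is $m^{-1/2}$, so the size of the examples brings no benefit. Knowledge of the input distribution changes the picture.

**Theorem 3.** *Let $m=1$, and suppose that the learner in Definition 5 is also given the law of $\mathbf X$.*

*(a) On every graph, the minimax excess risk is $\mathrm O(\sqrt{\beta\gamma\rho}+\beta\gamma/\sqrt n)$, with a universal constant.*

*(b) If $G$ is a disjoint union of $k$-node graphs with expansion $\phi$, it is $\Omega(\min\{1,\ \beta/\sqrt k,\ \rho\sqrt k\})$, with a constant depending on $\Delta$ and $\phi$.*

For constant $\gamma$, the two bounds match when $\beta\rho\le1$ and $k$ is of order $\beta/\rho$. We prove the upper bound of Theorem 1 first, then the lower bounds, and finally Theorem 3.

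### 3.1 Learning by Splicing

Fix a $k$-splitting $(F,U)$. For $\boldsymbol\tau\in\{\pm1\}^n$, let $\mathbf z\circ_{\boldsymbol\tau}\mathbf z'$ agree with $\mathbf z$ where $\tau_i=-1$ and with $\mathbf z'$ where $\tau_i=+1$. Let $K(\mathbf x)$ be the closure of $\{h(\mathbf x):h\in\mathcal H\}$. Given a training example $\mathbf Z$, the *splicing predictor* $g_{\mathbf Z}$ labels a test input $\mathbf X'$ as follows.

1. Draw an independent uniform sign for each component of $G-F$. Let $\sigma_i$ be the sign of the component containing $i$.
2. For each $\boldsymbol\tau\in\{\boldsymbol\sigma,-\boldsymbol\sigma\}$, find $\mathbf u\in K(\mathbf X\circ_{\boldsymbol\tau}\mathbf X')$ that minimizes $\sum_{i\in U:\,\tau_i=-1}\ell(Y_i,u_i)$. Predict $u_i$ at every $i\in U$ with $\tau_i=+1$.
3. Predict $0$ outside $U$.

The algorithm thus carries out the exchange of coordinates that a symmetrization argument uses only in the analysis.

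**Theorem 4.** *Let $\mathbf Z$ be a $\gamma$-weakly dependent Markov field on $G$, and let $\mathcal H$ have uniform collective stability $\beta$. Let $\ell$ be any $\lambda$-Lipschitz loss with values in $[0,M]$, and put $c\triangleq M+\lambda\beta$. For every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\overline L(g_{\mathbf Z})\le\inf_{h\in\mathcal H}L(h,\mathbf Z)+2\lambda\sqrt{2k}\;\overline{\mathfrak R}_1(\mathcal H)+\frac{4c\gamma|F|+M|V\setminus U|}{n}+5c\gamma\sqrt{\frac{\ln(1/\delta)}{2n}} .$$

*The inequality also holds in expectation, without the last term.*

The proof compares a spliced example with a true one. It uses the fact that two copies of a Markov field can be exchanged across a separator on which they agree, as in [4].

**Lemma 4.** *Let $\mathbf Z'$ be an independent copy of $\mathbf Z$, let $\boldsymbol\tau$ be constant on the components of $G-F$, and let $f$ have differences $b/n$. Then $\mathbb Ef(\mathbf Z\circ_{\boldsymbol\tau}\mathbf Z')\le\mathbb Ef(\mathbf Z)+b\gamma|F|/n$.*

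**Proof** Form $S$ by taking one endpoint of each edge of $F$. Then $|S|\le|F|$, and $\boldsymbol\tau$ is constant on the components of $G-S$. Given $\mathbf Z$, draw $\mathbf Z''$ from $\mathbb P(\cdot\mid\mathbf Z_S)$. By the Markov property, $\mathbf Z\circ_{\boldsymbol\tau}\mathbf Z''$ has law $\mathbb P$. For fixed $\mathbf Z$, apply Lemma 1(a) to $\mathbf z'\mapsto f(\mathbf Z\circ_{\boldsymbol\tau}\mathbf z')$. It shows that replacing $\mathbf Z''$ by $\mathbf Z'$ changes the expectation by at most $b\gamma|S|/n$. ■

**Proof** [Theorem 4] Write $\ell_i(h,\mathbf z)\triangleq\ell(y_i,h(\mathbf x)_i)$. Changing one coordinate of $\mathbf z$ changes the vector of these losses by at most $c$ in the 1-norm. Hence

$$\Phi(\mathbf z,\boldsymbol\tau)\triangleq\inf_{h\in\mathcal H}\frac1n\sum_{i\in U:\,\tau_i=-1}\ell_i(h,\mathbf z)+\sup_{h\in\mathcal H}\frac1n\sum_{i\in U}\tau_i\,\ell_i(h,\mathbf z)$$

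has differences $2c/n$ in $\mathbf z$.

For any prediction vector, the loss on $\{i\in U:\tau_i=+1\}$ equals the loss on $\{i\in U:\tau_i=-1\}$ plus the signed sum over $U$. So the predictions made for $\boldsymbol\tau$ in step 2 contribute at most $\Phi(\mathbf Z\circ_{\boldsymbol\tau}\mathbf Z',\boldsymbol\tau)$ to the loss on a test example $\mathbf Z'$. Since $\boldsymbol\sigma$ and $-\boldsymbol\sigma$ have the same law,

$$\overline L(g_{\mathbf Z})\le\inf_hL(h,\mathbf Z)+J(\mathbf Z)+\frac{M|V\setminus U|}n,$$

where $J(\mathbf z)\triangleq2\,\mathbb E_{\boldsymbol\sigma,\mathbf Z'}\Phi(\mathbf z\circ_{\boldsymbol\sigma}\mathbf Z',\boldsymbol\sigma)-\inf_hL(h,\mathbf z)$.

Lemma 4, applied for each value of $\boldsymbol\sigma$, gives

$$\mathbb E\Phi(\mathbf Z\circ_{\boldsymbol\sigma}\mathbf Z',\boldsymbol\sigma)\le\mathbb E\Phi(\mathbf Z,\boldsymbol\sigma)+2c\gamma|F|/n .$$

On the right, $\boldsymbol\sigma$ is independent of $\mathbf Z$. Given $\mathbf Z$, the first term of $\Phi$ therefore has mean at most $\frac12\inf_hL(h,\mathbf Z)$. For the second term, the total loss on the nodes of $U$ in one component is a $\lambda\sqrt k$-Lipschitz function of their predictions. Apply Lemma 2, and then Jensen's inequality to restore the coordinates outside $U$. This bounds the mean of the second term by $\lambda\sqrt{2k}\,\overline{\mathfrak R}_1(\mathcal H)$. Consequently,

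$$\mathbb EJ(\mathbf Z)\le2\lambda\sqrt{2k}\;\overline{\mathfrak R}_1(\mathcal H)+4c\gamma|F|/n,$$

which proves the bound in expectation. Since $J$ has differences $5c/n$, Lemma 1(b) gives the high-probability bound. ■

### 3.2 Lower Bounds

In our hard instances, the input reveals which neighbors share a label. This observation model has been used to study the difficulty of inference [11].

Identify $\mathcal X$ with $\mathbb Z\times\{\pm1\}^\Delta$. Read any input $\mathbf x$ as an *identifier* $\xi_i$ for each node and a *sign* $s_e$ for each edge. The sign of an edge is stored at its lower-numbered endpoint, and unused slots are ignored.

**Definition 7.** A *parity field* is generated from independent pairs $(\xi_i,W_i)\in\mathbb Z\times\{\pm1\}$ and a rational $a\in(0,1]$, by setting $Y_i\triangleq aW_i$ and $s_{\{i,j\}}\triangleq W_iW_j$. Unused slots are set to $1$.

**Lemma 5.** *Every parity field is Markov on $G$ and $(1+\Delta^2)$-weakly dependent.*

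**Proof** Its mass function is a product of node terms and edge terms $\mathbb 1[a^2s_{\{i,j\}}=y_iy_j]$, so it is Markov.

Conditioning on $\mathbf Z_S$ amounts to fixing $(\xi_i,W_i)$ for $i\in S$, and $W_j$ for the higher-numbered neighbors $j$ of these nodes. The pairs therefore remain independent. If we condition further on $Z_i$, its value affects only the laws of the pairs at $i$ and its neighbors. Couple all other pairs identically. The two fields then differ only within distance two of $i$, which is a set of at most $1+\Delta^2$ nodes. ■

For $\omega:\mathbb Z\to\{\pm1\}$ and $q\ge1$, let $\mathbb P_{\omega,q}$ be the parity field with $a=1$, identifiers uniform on $[q]$, and $W_i=\omega(\xi_i)$.

**Lemma 6.** *For every $m$ and every learner, the supremum of its expected risk over the fields $\mathbb P_{\omega,q}$ is at least $1/2$.*

**Proof** Draw $\omega$ uniformly at random on $[q]$. With probability at least $1-(m+1)^2n^2/q$, the identifiers in the training and test examples are all distinct. Given any such identifiers, all labels are independent uniform signs. Negating the test labels then preserves their conditional law and changes nothing that the learner sees. Since $\ell(1,\hat y)+\ell(-1,\hat y)=1$, the conditional expected loss is $1/2$. Now let $q\to\infty$. ■

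It remains to build a stable class of small complexity that beats chance on all these fields. We do so by propagating the votes $\omega(\xi_j)$ along paths.

A *$k$-fan* $T$ consists of a root $j(T)$ and $k$ simple paths from the root to $k$ distinct endpoints. A path of length zero is allowed. We write $i\in T$ if $i$ is an endpoint, and $p(T,i)$ for the path to it. A *packing* assigns weights $\mu_T\ge0$ to the $k$-fans so that

$$\sum_{T\ni i}\mu_T\le1\quad(i\in V),\qquad\sum_T\mu_T\,\big|\{i\in T:e\in p(T,i)\}\big|\le\beta\quad(e\in E).$$

Let $\pi(k)$ be the maximum of $\frac kn\sum_T\mu_T$ over all packings.

**Lemma 7.** *For every $k\ge1$, $\;\mathcal E_{G,m}(\beta,\rho)\ge\frac12\min\{\pi(k)/(4\Delta),\ \rho\sqrt k\}$.*

**Proof** Take an optimal packing, and let $\alpha$ be the largest number in $[0,1/(4\Delta)]$ with $\alpha\pi(k)\le\rho\sqrt k$. Let $\mathcal H$ consist of the hypotheses

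$$h_\omega(\mathbf x)_i\triangleq\alpha\sum_{T\ni i}\mu_T\;\omega(\xi_{j(T)})\prod_{e\in p(T,i)}s_e,\qquad\omega:\mathbb Z\to\{\pm1\}.$$

The node constraints ensure that their values lie in $[-1,1]$.

Changing $x_j$ affects a term only if its path uses an edge at $j$, or is the path of length zero at $j$. These paths have total weight at most $\Delta\beta+1$. So the stability is at most $2\alpha(\Delta\beta+1)\le\beta$.

Under $\mathbb P_{\omega,q}$ the products telescope. For every $\omega'$,

$$h_{\omega'}(\mathbf X)_i=\alpha Y_i\sum_{T\ni i}\mu_T\;\omega'(\xi_{j(T)})\,Y_{j(T)}.\tag{1}$$

It follows that

$$\overline{\mathfrak R}_m(\mathcal H)\le\overline{\mathfrak R}_1(\mathcal H)\le\frac\alpha n\sum_T\mu_T\;\mathbb E\Big|\sum_{i\in T}\sigma_iY_i\Big|\le\frac{\alpha\pi(k)}{\sqrt k}\le\rho .$$

Taking $\omega'=\omega$ in (1) gives $\overline L(h_\omega)=(1-\alpha\pi(k))/2$. By Lemmas 5 and 6, the minimax excess risk is at least $\alpha\pi(k)/2$. ■

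Next we show that a graph with no heavy packing has a cheap splitting. The dual program below is a variant of the spreading metrics of [10], and we round it by the method of [5].

**Lemma 8.** *For every $k\ge1$, $\;\kappa(k-1)\le2(1+\ln 2k)\,\pi(k)$. If $G$ has no $K_r$ minor, the factor can be replaced by a constant depending only on $r$.*

**Proof** By linear programming duality, there are edge lengths $l_e\ge0$ and node prices $v_i\ge0$ such that $\beta\sum_el_e+\sum_iv_i=n\pi(k)$ and every $k$-fan satisfies

$$\sum_{i\in T}\Big(v_i+\sum_{e\in p(T,i)}l_e\Big)\ge k.\tag{2}$$

Let $U\triangleq\{i:v_i<1/2\}$, so that $|V\setminus U|\le2\sum_iv_i$. Measure distances with the lengths $l$. Every closed ball of radius $1/2$ contains at most $k-1$ nodes of $U$. Otherwise, shortest paths from its center would form a fan that violates (2).

Draw $R$ uniformly from $[0,1/2]$, and independently put $U$ in a uniformly random order. Assign each node to the first member of $U$ within distance $R$, if there is one. This defines clusters. The unassigned nodes form one further cluster, which is disjoint from $U$. Let $F$ be the set of edges between different clusters. Then $(F,U)$ is a $(k-1)$-splitting.

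Fix an edge $e$. Fewer than $2k$ members of $U$ lie within distance $1/2$ of an endpoint of $e$. List them by increasing distance to the nearer endpoint. If $e\in F$, then the first member in the random order that is within distance $R$ of an endpoint is within distance $R$ of only one. For this member to be the $t$-th on the list, $R$ must fall in an interval of length at most $l_e$, and the member must precede the $t-1$ listed before it. Hence

$$\Pr\{e\in F\}\le\sum_{t<2k}\frac{2l_e}t\le2l_e(1+\ln2k).$$

The expected value of $\beta|F|+|V\setminus U|$ is therefore at most $2(1+\ln2k)\,n\pi(k)$.

For graphs with no $K_r$ minor, we use the decomposition theorem of Klein, Plotkin and Rao [13] (see [1] for the weighted form). It states that, for any lengths $l$ and any $D>0$, there is a set $F$ of at most $C_r\sum_el_e/D$ edges such that any two nodes in a component of $G-F$ are within distance $D$ in $G$. Taking $D=1/2$ again makes $(F,U)$ a $(k-1)$-splitting. ■

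These lemmas combine to give the main result.

**Proof** [Theorem 1] For the upper bound, let $m'\triangleq\lceil m/2\rceil$. Treat $m'$ training examples as one example on the disjoint union of $m'$ copies of $G$. Build a test input on this union from the true test input, placed in a uniformly random position, and $m'-1$ further training inputs.

The product field is Markov and $\gamma$-weakly dependent. The class, acting on each copy separately, has stability $\beta$ and complexity $\overline{\mathfrak R}_{m'}\le(m/m')\overline{\mathfrak R}_m\le2\rho$. Run the splicing predictor with an optimal splitting of $G$ in every copy. Its expected loss on the true test example equals its expected loss on the union. By Theorem 4, with $c=1+\beta/2\le3\beta/2$, the excess risk is at most

$$2\sqrt{2k}\,\rho+\frac{6\beta\gamma|F|+|V\setminus U|}n\le6\gamma\Psi_G .$$

For the lower bound, let $k$ be the least integer with $\kappa(k)\le\rho\sqrt k$. Then $1\le k\le2/\rho^2$ and $\Psi_G\le2\rho\sqrt k$. By the minimality of $k$ and Lemma 8,

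$$\Psi_G\le2\kappa(k-1)\le4(1+\ln2k)\,\pi(k)\le8\ln(4/\rho)\,\pi(k).$$

Lemma 7 now gives the claim. For an excluded minor, use the second part of Lemma 8. ■

**Proof** [Corollary 1] (a) Let $b\triangleq\min\{N,\lfloor(\beta/\rho)^{2/(d+2)}\rfloor\}$ and $k\triangleq b^d$. The claimed rate has the order of $\min\{1,\rho\sqrt k\}$. We always have $\beta/b\ge\rho\sqrt k$, and if $b<N$ the two sides have the same order.

Cutting the grid into boxes of side at most $b$ deletes at most $dn/b$ edges, and none if $b=N$. Together with $\Psi_G\le1$, this gives the upper bound.

For the lower bound, take disjoint cubes of side $b$ that cover at least $2^{-d}n$ nodes. From each node of a cube, root a fan that reaches every node of the cube by correcting the coordinates in order. Each covered node is an endpoint of $k$ fans, and each edge lies on at most $b^{d+1}=bk$ paths. The weights $\frac1k\min\{1,\beta/b\}$ thus form a packing. So $\pi(k)\ge2^{-d}\min\{1,\beta/b\}$, and Lemma 7 applies.

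(b) Let $k\triangleq\min\{n,\lfloor(\beta/\rho)^{2/3}\rfloor\}$. Arrange the nodes in a cycle according to the preorder of a rooted spanning tree. From each node, root a fan that follows the tree to the $k$ consecutive nodes starting there. Each node is an endpoint of $k$ fans. A tree edge separates an interval of the cycle from its complement, so it is used by at most $2k$ fans and $2k^2$ paths. Hence $\pi(k)\ge\min\{1,\beta/(2k)\}$. Since $\beta/k\ge\rho\sqrt k$, Lemma 7 gives the claim.

(c) If the cuts exist, taking $k=\lceil1/\rho\rceil$ gives $\Psi_G=\mathrm O(\rho^{c'}+\rho^{1/2})$. Conversely, the rate $\mathrm O(\rho^c)$ implies $\Psi_G=\mathrm O(\rho^{c/2})$ by Theorem 1. Given $k$, set $\rho=k^{-1/2}$. Since $\Psi_G\le1$, a splitting that attains $\Psi_G$ has parameter at most $k$. Delete $F$ and all edges that meet $V\setminus U$. This removes at most $\Delta n\Psi_G=\mathrm O(nk^{-c/4})$ edges and leaves components of at most $k$ nodes. ■

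Paths in a bounded-degree graph need logarithmic length to reach most nodes, so fans lose a logarithmic factor on expanders. To avoid this loss, we use MAP inference in a convex pairwise model. For $\mathbf t\in[-1,1]^n$ and $\mathbf s\in\{\pm1\}^E$, define

$$\mathsf D(\mathbf t,\mathbf s)\triangleq\arg\min_{\mathbf u\in\mathbb R^n}\ \frac12\|\mathbf u-\mathbf t\|_2^2+\frac2\phi\sum_{\{i,j\}\in E}|u_i-s_{\{i,j\}}u_j| .$$

This is a signed form of total variation denoising [19]. Contraction in the 1-norm with respect to $\mathbf t$ is a classical property of such maps [3]. We also need to control the dependence on $\mathbf s$.

**Lemma 9.** *Let $G$ have expansion $\phi$. Then $\mathsf D$ takes values in $[-1,1]^n$, and:*

*(a) $\|\mathsf D(\mathbf t,\mathbf s)-\mathsf D(\mathbf t',\mathbf s')\|_1\le\|\mathbf t-\mathbf t'\|_1+\frac8\phi\,|\{e:s_e\ne s'_e\}|$;*

*(b) if $s_{\{i,j\}}=w_iw_j$ on every edge, for some $\mathbf w\in\{\pm1\}^n$, then $\mathsf D(\mathbf t,\mathbf s)=\frac1n\langle\mathbf w,\mathbf t\rangle\,\mathbf w$.*

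**Proof** The objective is strictly convex, and clipping $\mathbf u$ to $[-1,1]^n$ increases none of its terms. This gives the range.

(a) For $e=\{i,j\}$ with $i<j$, define $\mathbf b_e$ by $\langle\mathbf b_e,\mathbf u\rangle=u_i-s_eu_j$. The minimizer satisfies $\mathbf u=\mathbf t-\frac2\phi\sum_ep_e\mathbf b_e$, where $p_e\in[-1,1]$ is a subgradient of $|\cdot|$ at $\langle\mathbf b_e,\mathbf u\rangle$. Use primes for the second problem, and let $\boldsymbol\eta\triangleq\operatorname{sgn}(\mathbf u-\mathbf u')$, with $\operatorname{sgn}0=0$. Then

$$\|\mathbf u-\mathbf u'\|_1=\langle\boldsymbol\eta,\mathbf t-\mathbf t'\rangle-\frac2\phi\sum_e\langle\boldsymbol\eta,\ p_e\mathbf b_e-p'_e\mathbf b'_e\rangle .$$

Every summand has absolute value at most $4$. If $s_e=s'_e$, the summand is $(p_e-p'_e)\langle\boldsymbol\eta,\mathbf b_e\rangle$. Since $\operatorname{sgn}$ is odd and nondecreasing, a nonzero $\langle\boldsymbol\eta,\mathbf b_e\rangle$ has the same sign as $\langle\mathbf b_e,\mathbf u-\mathbf u'\rangle$. By monotonicity of subgradients, this summand is nonnegative. The bound follows.

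(b) Substitute $u_i=w_ig_i$ and $t_i=w_ir_i$. The objective becomes $\frac12\|\mathbf g-\mathbf r\|_2^2+\frac2\phi\mathrm{TV}(\mathbf g)$, where $\mathrm{TV}(\mathbf g)\triangleq\sum_{\{i,j\}\in E}|g_i-g_j|$. Let $\bar r$ be the mean of $\mathbf r$. Moving from $\bar r\mathbf 1$ to $\bar r\mathbf 1+\mathbf v$ changes the objective by

$$\tfrac12\|\mathbf v\|_2^2-\langle\mathbf v,\mathbf r-\bar r\mathbf 1\rangle+\tfrac2\phi\mathrm{TV}(\mathbf v).$$

Let $\nu$ be a median of $\mathbf v$. Integrating the expansion inequality over the level sets above and below $\nu$ gives $\mathrm{TV}(\mathbf v)\ge\phi\|\mathbf v-\nu\mathbf 1\|_1$. Also,

$$\langle\mathbf v,\mathbf r-\bar r\mathbf 1\rangle=\langle\mathbf v-\nu\mathbf 1,\mathbf r-\bar r\mathbf 1\rangle\le2\|\mathbf v-\nu\mathbf 1\|_1 .$$

So the change is nonnegative, and $\bar r\mathbf 1$ is the minimizer. ■

**Proof** [Theorem 2] Use the fields $\mathbb P_{\omega,q}$ and the hypotheses $h_\omega(\mathbf x)\triangleq\mathsf D\big((\omega(\xi_i))_{i\in V},\mathbf s\big)$. Changing one node alters one identifier and at most $\Delta$ signs, so Lemma 9(a) gives stability $\beta_0$.

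Under $\mathbb P_{\omega,q}$, Lemma 9(b) shows that every $h_{\omega'}(\mathbf X)$ equals $\mathbf Y$ times a scalar in $[-1,1]$, and that $h_\omega(\mathbf X)=\mathbf Y$. This proves (a). Part (b) is Lemma 6.

Scaling the class by $\alpha\triangleq\min\{1/\beta_0,\rho\sqrt n\}$ gives $\mathcal E_{G,m}(\beta,\rho)\ge\alpha/2$. The matching upper bound follows from Theorem 1, since $\Psi_G\le\min\{1,\rho\sqrt n\}$. ■

### 3.3 Known Input Distributions

When the input law is known, the learner can minimize the empirical loss over a cover of $\mathcal H$, as in [2]. Stability and concentration force such a cover to be small.

**Proof** [Theorem 3] (a) For a large universal constant $C$, let

$$\epsilon\triangleq C\big(\sqrt{\beta\gamma\rho}+\beta\gamma/\sqrt n\big),\qquad u\triangleq\frac{n\epsilon^2}{16\beta^2\gamma^2}\ge2,\qquad N\triangleq\lfloor e^u\rfloor\ge e^{u/2}.$$

Equip $\mathcal H$ with the pseudometric $\frac1n\mathbb E\|h(\mathbf X)-h'(\mathbf X)\|_1$. Suppose that it contains $N$ points at pairwise distance more than $\epsilon$.

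For each pair, the function $\frac1n\|h(\mathbf X)-h'(\mathbf X)\|_1$ has differences $2\beta/n$. By Lemma 1(b), it falls below $\epsilon/2$ with probability at most $e^{-2u}$. So, with probability at least $1/2$, the $N$ prediction vectors are at pairwise Euclidean distance at least $\epsilon\sqrt n/2$. Lemma 3 yields

$$n\rho\ge\frac1{2C_0}\min\Big\{\frac{\epsilon\sqrt n}2\sqrt{\frac u2},\ \frac{\epsilon^2n}4\Big\}\ge\frac{n\epsilon^2}{24C_0\beta\gamma}.$$

This is impossible when $C^2>24C_0$. Hence $\mathcal H$ has an $\epsilon$-cover $\mathcal H_0\subseteq\mathcal H$ with fewer than $e^u$ members, which can be chosen from the law of $\mathbf X$ alone.

Minimize $L(h,\mathbf Z)$ over $\mathcal H_0$. Each $L(h,\cdot)$ has differences $3\beta/(2n)$, so the moment bound in Lemma 1(b) gives

$$\mathbb E\max_{h\in\mathcal H_0}\big[\overline L(h)-L(h,\mathbf Z)\big]\le\frac{3\beta\gamma}2\sqrt{\frac u{2n}}\le\frac\epsilon2 .$$

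Passing from $\mathcal H$ to $\mathcal H_0$ costs at most another $\epsilon/2$. The excess risk is therefore at most $\epsilon$.

(b) Let $a_*\triangleq\min\{1,\ \beta/(\beta_0\sqrt k),\ \rho\sqrt k\}$, choose a rational $a\in[a_*/2,a_*]$, and let $\epsilon\triangleq1/(32\sqrt k)$. The unknown parameter is now a sign $\omega_B$ for each of the $k$-node graphs $B$.

Let the $\xi_i$ be independent uniform signs. Independently, let the $R_i$ be independent signs with mean $\omega_B\epsilon$ for $i\in B$. Consider the parity field with amplitude $a$ and $W_i\triangleq\xi_iR_i$. Negating $\mathbf R_B$ leaves $\mathbf X$ unchanged, so the law of $\mathbf X$ does not depend on $\omega$.

Let $\operatorname{clip}$ denote coordinatewise projection onto $[-1,1]$, and define

$$h_\omega(\mathbf x)_B\triangleq a\,\omega_B\operatorname{clip}\Big(\tfrac{\sqrt k}2\,\mathsf D(\operatorname{sgn}\boldsymbol\xi_B,\mathbf s_B)\Big),$$

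where $\mathsf D$ is computed on $B$. By Lemma 9(a), this class has stability at most $a\sqrt k\beta_0\le\beta$. It has one free sign for each $B$, so $\overline{\mathfrak R}_1\le a/\sqrt k\le\rho$.

We first bound the risk of the true $h_\omega$. By Lemma 9(b) and symmetry, it equals $\frac a2(1-g(\epsilon))$. Here

$$g(t)\triangleq\mathbb E\operatorname{clip}\Big(\frac1{2\sqrt k}\sum_{i=1}^kR_i\Big)$$

for independent signs $R_i$ of mean $t$. Let $H\triangleq\frac1{2\sqrt k}\sum_{i=2}^kR_i$. For $0\le t\le\epsilon$ we have $\mathbb EH^2\le1/2$, so $|H|\le1$ with probability at least $1/2$. Therefore

$$g'(t)=\frac k2\,\mathbb E\Big[\operatorname{clip}\Big(H+\frac1{2\sqrt k}\Big)-\operatorname{clip}\Big(H-\frac1{2\sqrt k}\Big)\Big]\ge\frac{\sqrt k}8 .$$

Since $g(0)=0$, we obtain $g(\epsilon)\ge1/256$.

Now draw $\omega$ uniformly, and use primes for the test example. A prediction $\hat y$ at $i\in B$ has loss at least $\frac a2(1-R'_i\psi)$, where $\psi\triangleq\xi'_i\operatorname{clip}(\hat y/a)$. Condition on all identifiers, the data outside $B$, and the learner's randomness. Then $\psi=\psi(\mathbf R_B,\mathbf R'_B)$ lies in $[-1,1]$ and is even in its second argument.

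Let $Q_\pm$ be the law of $\mathbf R_B$ when $\omega_B=\pm1$. Since $Q_-(\mathbf r)=Q_+(-\mathbf r)$ and $r'_i\psi(\mathbf r,\mathbf r')$ is odd in $\mathbf r'$,

$$\mathbb E[R'_i\psi]=\frac14\sum_{\mathbf r,\mathbf r'}(Q_+-Q_-)(\mathbf r)\,(Q_+-Q_-)(\mathbf r')\;r'_i\,\psi(\mathbf r,\mathbf r')\le\frac14\|Q_+-Q_-\|_1^2 .$$

By Pinsker's inequality, this is at most $\frac k2\epsilon\ln\frac{1+\epsilon}{1-\epsilon}\le2k\epsilon^2=1/512$. The excess risk, averaged over $\omega$, is thus at least $\frac a2\big(\frac1{256}-\frac1{512}\big)=a/1024$. ■

## 4 Discussion

Small Rademacher complexity means that a collective class offers few candidate labelings of each input. It does not say which candidate for the test input corresponds to the one that fit the training data. In Theorem 2, a single test label would determine all the others, yet the training examples are of no help. Splicing avoids this matching problem by placing training and test nodes in the same input. Stability limits the damage at the seams, and Theorem 1 shows that, up to a logarithmic factor, every learner must pay for those seams.

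The lower bounds concern the worst class that satisfies the three conditions. They do not contradict the guarantees of [12, 16], which control a class across inputs. They show that some further assumption of this kind is necessary for a rate of $1/\sqrt{mn}$. Faster decay of correlations cannot replace it, since sets of nodes at distance three or more are already independent in a parity field.

Several questions remain open. We do not know whether the logarithm in Theorem 1 can be removed on all graphs. Our hard classes make real-valued predictions, and classes with values in $\{\pm1\}$ may admit other rates. Finally, parity fields have deterministic edge features, and Lemma 6 uses an alphabet that grows with $mn$. We have not determined the minimax rate for bounded alphabets, or under Dobrushin's condition.
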